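# MASAGA without the Curvature Factor: Near-Optimal Rates from One Random Gradient per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a geodesically strongly convex average of $n$ smooth functions on a Riemannian manifold. MASAGA evaluates one random gradient per iteration and was proposed with the bound $O((n+\zeta\kappa^2)\log\frac1\epsilon)$, where $\kappa$ is the condition number and $\zeta$ grows with negative curvature. We prove that on symmetric spaces the same algorithm, with a different step size, needs only $O((n+\sqrt n\,\kappa)\log\frac1\epsilon)$ iterations, under the usual diameter restriction when the curvature is positive. No first-order method has a better curvature-free bound, up to logarithms. On general manifolds we show that the original theorem is false. We repair it with a better rate, and we give a second method that reaches the optimal bound up to logarithms, with the same gradient access and no curvature assumption.

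**Keywords:** Variance reduction · Riemannian manifold · Symmetric space · Holonomy.

## 1 Introduction

Principal component analysis, covariance estimation and the averaging of positive-definite matrices all lead to problems of the form

$$\min_{x\in\mathcal X\subseteq\mathcal M} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

where $\mathcal M$ is a Riemannian manifold. We assume that each $f_i$ is $L$-smooth and that $f$ is geodesically $\mu$-strongly convex on $\mathcal X$, and we write $\kappa=L/\mu$. The $f_i$ need not be convex.

Two families of methods converge linearly on this problem. The first evaluates each sampled function at two points and computes full gradients from time to time. RSVRG [16] needs $O((n+\zeta\kappa^2)\log\frac1\epsilon)$ gradients, where $\zeta\ge1$ depends on the curvature and the diameter of $\mathcal X$. R-SPIDER [18,20] and R-PAGE [6] reduce this to $O((n+\sqrt n\kappa)\log\frac1\epsilon)$. They avoid $\zeta$ by using a recursive estimator, which depends on the paired evaluations.

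The second family follows SAGA [5] and stores old gradients. After one initial pass, each iteration fixes a point and then sees the gradient of a single random function there. Babanezhad *et al.* [2] introduced the Riemannian version, MASAGA, and stated the bound $O((n+\zeta\kappa^2)\log\frac1\epsilon)$. To our knowledge this is still the best bound claimed for our problem with this kind of access. The factor $\zeta$ looks inevitable here, because a noisy step is more costly in negative curvature.

In this work we remove $\zeta$ and make the dependence on $\kappa$ linear. The main observation is that on a symmetric space, a smooth function cannot have a large gradient in a strongly curved direction. Symmetric spaces include spheres, Grassmannians, rotation groups, hyperbolic spaces, positive-definite matrices and their products. The table lists the gradient counts without the factor $\log\frac1\epsilon$.

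| Method | Manifold | Same index at two points on demand | Gradients |
|---|---|---|---|
| R-SPIDER, R-PAGE | any | needed | $n+\sqrt n\kappa$ |
| MASAGA, as stated in [2] | bounded curvature | not needed | $n+\zeta\kappa^2$ |
| **MASAGA (Theorem 1)** | symmetric | not needed | $n+\sqrt n\kappa$ |
| **Direct transport (Theorem 3)** | curvature bounded below | not needed | $n+\zeta+\sqrt{n\zeta}\,\kappa$ |
| **Matched memory (Theorem 4)** | any | not needed | $n\log n+\sqrt n\kappa\log^{3/2}n$ |

With non-uniform sampling, Theorems 1 and 3 depend on the average smoothness constant instead of the largest one. With equal constants, our gain over R-SPIDER is in the weaker access and not in the count. Theorem 5 shows that no curvature-free bound can lower this count by more than logarithms. Some restriction on the manifold is necessary for the unmodified algorithm, since Theorem 2 gives a counterexample to Theorem 1 of [2].

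Section 2 reviews the geometry and the algorithm. Section 3 analyzes MASAGA on symmetric spaces, and Section 4 treats general manifolds. Section 5 proves the lower bound, and Section 6 gives two examples.

## 2 Preliminaries

### 2.1 Riemannian Manifolds and Symmetric Spaces

Throughout, $\mathcal M$ is complete and connected, with distance $\mathrm d$ and curvature tensor $\mathrm{Rm}$. If $x$ and $y$ are joined by a unique minimizing geodesic, $\mathrm{Log}_xy$ is its initial velocity and $\Gamma_x^y$ is parallel transport along it. The next lemma combines Toponogov's hinge theorem [13] with Lemma 5 of [17].

**Lemma 1.** *Let the sectional curvature be at least $K_{\min}$, and let $u=\mathrm{Log}_xz$ with $\|u\|\le D$. Then for every $s\in T_x\mathcal M$,*

$$\mathrm d^2(\mathrm{Exp}_xs,z)\le\|u-s\|^2+(\zeta-1)\|s\|^2,$$

*where $\zeta=\sqrt{|K_{\min}|}D\coth(\sqrt{|K_{\min}|}D)$ if $K_{\min}<0$, and $\zeta=1$ otherwise.*

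On a symmetric space $\mathrm{Rm}$ is parallel. We use three standard facts [9, Chapters IV and V].

**(S1)** The universal cover is a product $\mathcal M_0\times\mathcal M_-\times\mathcal M_+$. The factors are Euclidean, of non-compact type (curvature $\le0$) and of compact type (curvature $\ge0$).

**(S2)** For each $x$ there is a Lie algebra $\mathfrak g=\mathfrak k\oplus T_x\mathcal M$ with $\mathrm{Rm}(u,v)w=-[[u,v],w]$. It has an inner product extending the metric, for which this sum is orthogonal and the three factors give orthogonal ideals. For $u\in T_x\mathcal M$, the map $\mathrm{ad}_u=[u,\cdot\,]$ exchanges $\mathfrak k$ and $T_x\mathcal M$. It is zero on the first ideal, symmetric on the second and skew-symmetric on the third.

Using operator norms, we define

$$N(u)=\|\mathrm{ad}_u\|=\|\mathrm{Rm}(\cdot,u)u\|^{1/2}.$$

The first expression shows that $N$ is a seminorm. The second shows that parallel transport preserves it.

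**(S3)** If $N(g)>0$, there is a vector $\alpha$ with $|\langle\alpha,g\rangle|=N(g)$ that is tangent to an immersed, totally geodesic sphere or hyperbolic plane of curvature $\pm\|\alpha\|^2$.

To obtain (S3), place $g$ in a maximal abelian subspace and take the restricted root $\alpha$ that is largest on $g$. The copy of $\mathfrak{sl}_2(\mathbb R)$ attached to this root [10, Proposition 6.52], or its compact dual, gives the surface [9, Theorem IV.7.2].

### 2.2 Smoothness and Convexity

A $C^1$ function $\psi$ on $\mathcal M$ is *$L$-smooth* if $\|\nabla\psi(y)-\Gamma_x^y\nabla\psi(x)\|\le L\,\mathrm d(x,y)$ along minimizing geodesics. By subdivision, the same bound holds for transport along any piecewise smooth curve, with the length of the curve in place of $\mathrm d$. In particular,

$$\psi(\mathrm{Exp}_xs)\le\psi(x)+\langle\nabla\psi(x),s\rangle+\tfrac L2\|s\|^2. \tag{1}$$

The function $f$ is *$\mu$-strongly convex* on $\mathcal X$ if for all $x,z\in\mathcal X$,

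$$\langle\nabla f(x),\mathrm{Log}_xz\rangle\le f(z)-f(x)-\tfrac\mu2\mathrm d^2(x,z). \tag{2}$$

### 2.3 MASAGA Algorithm

Algorithm 1 keeps its memory in the tangent space at $x_0$. With $p_i=1/n$ it is exactly Algorithm 2 of [2].

> **Algorithm 1: MASAGA**
>
> **Input:** step size $\eta$, point $x_0$, probabilities $p_1,\dots,p_n$.
>
> Set $M[j]=\nabla f_j(x_0)$ for all $j$. For $t=0,1,2,\dots$:
> 1. Draw $i$ with probability $p_i$, and write $m_j=\Gamma_{x_0}^{x_t}M[j]$.
> 2. Set $\nu_t=\frac1n\sum_jm_j+\frac1{np_i}\big(\nabla f_i(x_t)-m_i\big)$.
> 3. Set $x_{t+1}=\mathrm{Exp}_{x_t}(-\eta\nu_t)$ and $M[i]=\Gamma_{x_t}^{x_0}\nabla f_i(x_t)$.

If the sum of the memory is maintained, an iteration uses one gradient, one exponential map and two transports. We write $\phi_j$ for the point at which $M[j]$ was last computed, so that $m_j=\Gamma_{x_0}^{x_t}\Gamma_{\phi_j}^{x_0}\nabla f_j(\phi_j)$.

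## 3 Optimization on Symmetric Spaces with MASAGA

All of our upper bounds use the following assumptions.

1. Each $f_i$ is $L_i$-smooth on $\mathcal M$.
2. The set $\mathcal X$ is closed and contains $x_0$. Any two of its points are joined by a unique minimizing geodesic, which lies in $\mathcal X$. Its diameter is $D\le\infty$.
3. The function $f$ is $\mu$-strongly convex on $\mathcal X$.
4. The minimum of $f$ over $\mathcal M$ is attained at a point $x^*\in\mathcal X$.

We take $p_i\ge\frac1{2n}$ and define

$$L=\max_i\frac{L_i}{np_i},\qquad \bar L=\frac1n\sum_iL_i\le L,\qquad \kappa=\frac L\mu,\qquad \Delta=f(x_0)-f(x^*).$$

For uniform sampling, $L=\max_iL_i$.

Let $T$ be the first time at which $x_t\notin\mathcal X$. The analysis in [2] takes $T=\infty$ for granted. Our bounds cover that case, and we also bound the probability that it fails.

In this section $\mathcal M$ is symmetric, with sectional curvature at most $K_{\max}$. If $K_{\max}\le0$ we set $\tau=1$. Otherwise we assume $D\sqrt{K_{\max}}<\pi$ and set $\tau=\max\{1,\tan(D\sqrt{K_{\max}}/2)\}$. Thus $\tau=1$ whenever $D\sqrt{K_{\max}}\le\pi/2$.

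### 3.1 Smoothness Controls the Curvature Terms

Curvature affects MASAGA through the noisy step and through the detour that stored gradients take via $x_0$. We show that $N$ controls both effects, and that smoothness controls $N$. A related observation, that negative curvature limits the growth of smooth convex functions, appears in [4].

**Lemma 2.** *If $\psi$ is $L_0$-smooth on a symmetric space, then $N(\nabla\psi(x))\le4L_0$ for all $x$.*

*Proof.* Let $g=\nabla\psi(x)$ with $N(g)>0$, and take $\alpha$ and the surface from (S3). The part $g^\top$ of $g$ tangent to the surface satisfies $\|g^\top\|\ge N(g)/\|\alpha\|$.

On the surface, choose a circle through $x$ that bounds a disc of area $a=\pi/\|\alpha\|^2$. Its length is $\sqrt{4\pi a\mp\|\alpha\|^2a^2}\le\sqrt5\pi/\|\alpha\|$. Since the surface is totally geodesic, transport around the circle preserves the splitting into tangent and normal parts. By the Gauss–Bonnet theorem it sends $g^\top$ to $-g^\top$. Smoothness along the circle gives $2\|g^\top\|\le\sqrt5\pi L_0/\|\alpha\|$, and $\sqrt5\pi/2<4$. ∎

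**Lemma 3.** *On a symmetric space, if $u=\mathrm{Log}_xz$ and $s\in T_x\mathcal M$, then*

$$\mathrm d^2(\mathrm{Exp}_xs,z)\le\|u-s\|^2+N(s)\|s\|\,(\|u\|+\|s\|).$$

*Proof.* The covering map does not increase distances, and minimizing geodesics lift to minimizing geodesics. So we may work in the product (S1), where squared distances add. On $\mathcal M_0\times\mathcal M_+$ we apply Lemma 1 with $\zeta=1$. Projection onto a factor increases neither the norm nor $N$, so it remains to treat $\mathcal M=\mathcal M_-$.

Let $\gamma(t)=\mathrm{Exp}_x(ts)$ and $u_t=\mathrm{Log}_{\gamma(t)}z$, and let $Q$ be the positive semidefinite square root of $\mathrm{ad}_{u_t}^2$ on $T_{\gamma(t)}\mathcal M$. The Jacobi equation has constant coefficients in a parallel frame, so the Hessian of $\frac12\mathrm d^2(\cdot,z)$ is $Q\coth Q\preceq I+Q$. For $t\in[0,1]$,

$$\langle\dot\gamma,Q\dot\gamma\rangle\le\|s\|\,\|Q\dot\gamma\|=\|s\|\,\|[\dot\gamma,u_t]\|\le\|s\|\,N(s)\,(\|u\|+\|s\|).$$

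Taylor's formula for $t\mapsto\mathrm d^2(\gamma(t),z)$ gives the claim. ∎

**Lemma 4.** *For $x,y\in\mathcal X$ and $g\in T_y\mathcal M$,*

$$\|\Gamma_{x_0}^x\Gamma_y^{x_0}g-\Gamma_y^xg\|\le\tau N(g)\,\mathrm d(x,y).$$

*Proof.* Let $c:[0,1]\to\mathcal X$ be the geodesic from $y$ to $x$. Minimizing geodesics in $\mathcal X$ are unique and too short to have conjugate points. Hence $\gamma(t,r)=\mathrm{Exp}_{x_0}(t\,\mathrm{Log}_{x_0}c(r))$ is smooth. Let $W(t,r)$ be parallel in $t$, with $W(1,r)=\Gamma_y^{c(r)}g$. The quantity to be bounded equals $\|W(0,0)-W(0,1)\|$.

Fix $r$, and put $u=\partial_t\gamma$ and $J=\partial_r\gamma$. We have $D_tD_rW=\mathrm{Rm}(u,J)W$, and $D_rW=0$ at $t=1$. In a frame parallel in $t$, the objects $\mathrm{Rm}$, $u$ and $W$ are constant. With $\bar J=\int_0^1J\,dt$ we obtain

$$\|\partial_rW(0,r)\|=\|[[u,\bar J],W]\|\le N(g)\,\|[u,\bar J]\|.$$

The Jacobi field satisfies $J''=\mathrm{ad}_u^2J$, $J(0)=0$ and $J(1)=\dot c(r)$. Split it along the eigenspaces of $\mathrm{ad}_u^2$, whose images under $\mathrm{ad}_u$ are mutually orthogonal. The kernel contributes nothing.

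For an eigenvalue $q^2>0$ we have $J(t)=\frac{\sinh qt}{\sinh q}J(1)$, so $\|[u,\bar J]\|=\tanh(q/2)\|J(1)\|$. For an eigenvalue $-q^2<0$ the factor is $\tan(q/2)$, and $q\le D\sqrt{K_{\max}}$. Therefore $\|[u,\bar J]\|\le\tau\,\mathrm d(x,y)$. Integrating over $r$ completes the proof. ∎

### 3.2 Convergence Analysis

**Theorem 1.** *On a symmetric space, run MASAGA with $\eta=\min\{\frac1{n\mu},\frac1{53\tau L\sqrt n}\}$. Then*

$$\mathbb E\big[\mathrm d^2(x_t,x^*)\,\mathbf 1\{t\le T\}\big]\le\frac{22\Delta}\mu\Big(1-\frac{\eta\mu}{14}\Big)^t.$$

*If $\mathcal X$ contains the ball of radius $r$ around $x^*$, then $\mathbb P(T<\infty)\le22\Delta/(\mu r^2)$.*

The proof in [2] compares each stored gradient with the gradient at $x^*$. We compare it with the gradient at $x_t$, and we use convexity in the direction of each $\phi_j$ to show that $x_t$ stays near these points. Allen-Zhu [1] used a comparison of this kind with the single snapshot of Euclidean SVRG to obtain the rate $n+\sqrt n\kappa$. We state the argument for an arbitrary manifold, since Section 4 uses it again.

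**Lemma 5.** *Consider the iteration of Algorithm 1 with any vectors $m_j\in T_{x_t}\mathcal M$ determined by the past. Let $\sigma\ge L$ and $A,B\ge0$. Suppose that for all $t<T$, all $j$ and all $z\in\mathcal X$,*

$$\|\nabla f_j(x_t)-m_j\|\le np_j\,\sigma\,\mathrm d(x_t,\phi_j), \tag{3}$$

$$\mathrm d^2(x_{t+1},z)\le\|\mathrm{Log}_{x_t}z+\eta\nu_t\|^2+\eta^2\big(A\|\nu_t\|^2+B\|\nu_t\|\,\mathrm d(x_t,z)\big). \tag{4}$$

*Suppose also that*

$$n\eta\mu\le1,\qquad n\eta^2B^2\le\tfrac15,\qquad n\eta^2\sigma^2(4A+10)\le\tfrac18. \tag{5}$$

*Put $\theta=n\eta\mu$ if $B>0$ and $\theta=1$ if $B=0$. Let $\rho=\min\{\frac{\eta\mu}8,\frac\theta{4A+10}\}$. Then*

$$\mathbb E\big[(1-\rho)^{-(t\wedge T)}\,\mathrm d^2(x_{t\wedge T},x^*)\big]\le(18+4A)\Delta/\mu.$$

*Proof.* Fix $t<T$ and condition on the past. We drop the index $t$ and mark the next value of a quantity by a plus sign. Let

$$g=\nabla f(x),\quad\delta=\mathrm d^2(x,x^*),\quad h=f(x)-f(x^*),\quad h_j=f(\phi_j)-f(x^*),$$

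$$U=\sum_j\mathrm d^2(x,\phi_j),\quad V=\sum_jp_j\mathrm d^2(x,\phi_j),\quad H=\sum_j\frac{h_j}{p_j},\quad S=\mathbb E\|\nu\|^2.$$

Since $p_j\ge\frac1{2n}$, we have $U\le2nV$ and $H\le2n\sum_jh_j$.

We first bound $S$. With $c_j=(\nabla f_j(x)-m_j)/(np_j)$ we have $\nu=g+c_i-\mathbb Ec_i$. Thus $\mathbb E\nu=g$, and (3) gives $S\le\|g\|^2+\sigma^2V$. Because $\eta L\le1$, inequality (1) yields

$$\mathbb Eh^+\le h-\eta\|g\|^2+\tfrac\eta2S\le h-\tfrac\eta2S+\eta\sigma^2V. \tag{6}$$

Taking $z=x^*$ in (4) and (2) gives

$$\mathbb E\delta^+\le(1-\eta\mu)\delta-2\eta h+\eta^2\big((A+1)S+B\sqrt{S\delta}\big). \tag{7}$$

Next, $U^+\le\sum_{j\ne i}\mathrm d^2(x^+,\phi_j)+\eta^2\|\nu\|^2$. Write $u_j=\mathrm{Log}_x\phi_j$. Since $\|u_i+\eta\nu\|^2\ge\frac12\|u_i\|^2-\eta^2\|\nu\|^2$, inequality (4) implies

$$U^+\le\sum_j\|u_j+\eta\nu\|^2-\tfrac12\|u_i\|^2+\eta^2\Big((nA+2)\|\nu\|^2+B\|\nu\|\sum_j\|u_j\|\Big).$$

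By (2), $\langle g,u_j\rangle\le h_j-h$. Also $\sum_j\|u_j\|\le\sqrt{nU}\le n\sqrt{2V}$. Hence

$$\mathbb EU^+\le U-\tfrac12V+2\eta\sum_j(h_j-h)+n\eta^2\big((A+3)S+B\sqrt{2SV}\big). \tag{8}$$

Finally, $\phi_j$ is replaced by $x$ with probability $p_j$, so

$$\mathbb EH^+=H+\sum_j(h-h_j). \tag{9}$$

Define the Lyapunov function

$$\Upsilon=\theta n\,\delta+U+(2+\theta)\eta H+\omega h,\qquad\omega=n\eta(4A+10).$$

It is non-negative, also at time $T$. Combining (6)–(9) and using $\theta\le1$ gives

$$\begin{aligned}\mathbb E\Upsilon^+-\Upsilon\le{}&-\theta n\eta\mu\,\delta-\big(\tfrac12-\omega\eta\sigma^2\big)V-\theta\eta\sum_jh_j-\theta n\eta\,h\\&-n\eta^2S+n\eta^2B\sqrt S\big(\sqrt{2V}+\theta\sqrt\delta\big).\end{aligned}$$

If $B>0$, Young's inequality bounds the last term by

$$\tfrac18V+\tfrac12\theta^2\delta+\tfrac92n^2\eta^4B^2S\le\tfrac18V+\tfrac12\theta n\eta\mu\,\delta+n\eta^2S.$$

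If $B=0$, that term vanishes. Since $\omega\eta\sigma^2\le\frac18$, in both cases

$$\mathbb E\Upsilon^+-\Upsilon\le-\tfrac{\eta\mu}2\,\theta n\delta-\tfrac14V-\theta\eta\sum_jh_j-\theta n\eta h.$$

From $n\eta\mu\le\theta\le1$ we get $\frac14V\ge\frac{\eta\mu}8U$ and $\theta\eta\sum_jh_j\ge\frac{\eta\mu}6(2+\theta)\eta H$. Moreover, $\theta n\eta h=\frac\theta{4A+10}\omega h$. Therefore $\mathbb E\Upsilon^+\le(1-\rho)\Upsilon$, and $(1-\rho)^{-(t\wedge T)}\Upsilon_{t\wedge T}$ is a supermartingale.

At time zero, $U=0$, $H\le2n^2\Delta$ and $\delta\le2\Delta/\mu$. As $\eta/\theta\le1/(n\mu)$,

$$\frac{\Upsilon_0}{\theta n}\le\frac{2\Delta}\mu+\frac\eta\theta(6n+4A+10)\Delta\le(18+4A)\frac\Delta\mu.$$

The claim follows from $\delta\le\Upsilon/(\theta n)$. ∎

*Proof of Theorem 1.* Smoothness and Lemmas 2 and 4 give

$$\|\nabla f_j(x_t)-m_j\|\le(1+4\tau)L_j\,\mathrm d(x_t,\phi_j),$$

so (3) holds with $\sigma=5\tau L$. Transport preserves $N$, so $N(m_j)\le4L_j$. Since $N$ is a seminorm,

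$$N(\nu_t)\le4\bar L+\frac{8L_i}{np_i}\le12L.$$

Lemma 3 with $s=-\eta\nu_t$ now gives (4) with $B=12L$ and $A=1$, because $12L\eta\le1$. The step size satisfies (5), as $8\cdot14\cdot25\le53^2$, and we have $\rho\ge\eta\mu/14$.

Lemma 5 gives the first claim. It also gives $r^2\,\mathbb P(T\le t)\le22\Delta/\mu$ for every $t$, which is the second. ∎

**Corollary 1.** *If $\tau=1$, the expectation in Theorem 1 is at most $\epsilon\Delta/\mu$, for $\epsilon\le\frac12$, after $O\big((n+\sqrt n\,\kappa)\log\frac1\epsilon\big)$ gradient evaluations. The constant is absolute.*

Since $2\sqrt n\kappa\le n+\kappa^2$, this rate is never worse than $n+\zeta\kappa^2$. For $\kappa\ge\sqrt n$ it is better by a factor of order $\zeta\kappa/\sqrt n$.

### 3.3 MASAGA with Non-uniform Sampling

As in [14], we mix uniform sampling with sampling proportional to $L_i$. The choice $p_i=\frac1{2n}+\frac{L_i}{2n\bar L}$ gives $L\le2\bar L$, and Theorem 1 applies directly.

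**Corollary 2.** *With these probabilities, the count in Corollary 1 is $O\big((n+\sqrt n\,\bar L/\mu)\log\frac1\epsilon\big)$.*

The corresponding rate in [2] is $n+\zeta\bar L\max_iL_i/(\gamma\mu^2)$, where $\gamma=\min_iL_i/\bar L$. That method rescales the whole direction, whereas Algorithm 1 rescales only the correction. Corollary 2 matches the dependence on $\bar L$ known for Euclidean methods with paired evaluations [15].

## 4 Optimization on General Manifolds

### 4.1 A Counterexample

The proof of Theorem 1 in [2] replaces $\Gamma_{x_0}^{x_t}\Gamma_{x^*}^{x_0}$ by $\Gamma_{x^*}^{x_t}$ when it bounds $\mathbb E\|\nu_t\|^2$. These maps differ by the holonomy of a triangle. Lemmas 2 and 4 control this error on symmetric spaces, but in general the statement itself fails.

**Theorem 2.** *Let $n=2$ and use uniform sampling. There are absolute constants $\mu$ and $L$ with the following property. For all $\eta>0$, $\rho\in(0,1)$ and $C>0$, there is a problem satisfying Assumptions 1–4, with bounded curvature, $D<\infty$, $\zeta\le2$ and $\mathrm d(x_0,x^*)\le2$, and a time $t$ such that $T>t$ surely and*

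$$\mathbb E\,\mathrm d^2(x_t,x^*)>C(1-\rho)^t.$$

The step size and rate in [2] depend only on $n,\mu,L,\zeta$ and a free parameter. By smoothness, its prefactor is bounded in terms of these quantities and $\mathrm d(x_0,x^*)$. So Theorem 2 contradicts that result.

*Proof.* On $\mathbb R^2$, let $q(x)=\frac12x^\top Qx$ with $Q=\mathrm{diag}(1,2)$, and let $x_0=(1,1)$. Let $y_t$ be the Euclidean iterates for $f_1=f_2=q$:

$$y_{t+1}=y_t-\eta Q\big(y_t\pm\tfrac12(\phi_1-\phi_2)\big).$$

If they violate the bound, we are done. Otherwise $y_t\to0$ almost surely.

*The flat iterates leave the diagonal infinitely often.* Suppose $y_s\ne0$ and $y_{s+1}=y_{s+2}=0$. Then both stored points equal $y_s$ at time $s+1$. They differ at time $s+2$, so $y_{s+3}\ne0$. Thus $y_t\neq0$ infinitely often. If $y_t\ne0$ is on the diagonal, the conditional mean $(I-\eta Q)y_t$ is not, so $y_{t+1}$ is off the diagonal with probability at least $\frac12$. The conditional Borel–Cantelli lemma proves the claim almost surely.

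*Choosing the metric.* Use polar coordinates $(r,\vartheta)$ around $x_0$, with $\vartheta=0$ pointing to the origin. Let $\Theta_t$ be the finite set of angles of all possible iterates other than $x_0$ up to time $t$. Choose $t_1$ so large that

$$\sum_{t>t_1}C(1-\rho)^t<\frac{\eta^2}4,\qquad\mathbb P\Big(\sup_{t>t_1}\|y_t\|\le\tfrac14\min\{\eta,1\}\Big)\ge\frac34.$$

The angles $\vartheta(y_t)$ tend to zero and are non-zero infinitely often. So almost surely there is a first time $t^\dagger$, necessarily greater than $t_1$, with $\vartheta(y_{t^\dagger})\notin\Theta_{t_1}$. Choose $t_2$ with $\mathbb P(t^\dagger<t_2)\ge\frac34$.

Take a smooth periodic $w$ with $|w|,|w'|\le1$ such that $w=0$ on $\Theta_{t_2}$, $w'=0$ on $\Theta_{t_1}$, and $w'=1$ on $\Theta_{t_2}\setminus\Theta_{t_1}$. Fix a bump $\chi$ supported in $(\frac12,1)$ with $\int\chi(r)r^{-1}dr=1$, and put $u=\chi(r)w(\vartheta)$. Then $|u|$ and $\|\nabla u\|$ are bounded by an absolute constant. For small $\beta>0$, multiply the Euclidean metric by $e^{2\beta u}$ and set

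$$f_{1,2}(x)=q(x)\pm x^{(1)}/\beta,$$

where $x^{(1)}$ is the first coordinate. The Christoffel symbols are compactly supported and bounded by $3\beta\|\nabla u\|$. For small $\beta$, the $f_i$ are therefore $L$-smooth with an absolute $L$, and $f=q$ is $\frac12$-strongly convex.

*The limit $\beta\to0$.* In the orthonormal frame $e^{-\beta u}\partial_j$, transport along a curve is a rotation. Its angle is $\beta$ times the Euclidean integral of the normal derivative of $u$. Minimizing geodesics converge in $C^1$ to segments, so locally uniformly

$$\Gamma_x^{x_0}\nabla f_{1,2}(x)=Qx\pm\big(e_1/\beta+\Psi(x)\big)+o(1).$$

Here, up to the sign of its second coordinate,

$$\Psi(x)=\Big(-u(x),\ w'(\vartheta)\int_0^r\frac{\chi(a)}a\,da\Big).$$

The terms $\pm e_1/\beta$ cancel in $\Gamma_{x_t}^{x_0}\nu_t$. So for each index sequence, the iterates up to time $t_2$ converge to the iterates $\bar x_t$ of Euclidean SAGA on the fields $Qx\pm\Psi(x)$.

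Since $\Psi(y_t)=0$ for $t<t^\dagger$, we have $\bar x_{t^\dagger+1}=y_{t^\dagger+1}\mp\eta\Psi(y_{t^\dagger})$. With probability at least $\frac12$, we have $t^\dagger<t_2$, $\|\Psi(y_{t^\dagger})\|=1$ and $\|y_{t^\dagger+1}\|\le\eta/4$. Therefore

$$\sum_{t_1<t\le t_2}\mathbb E\|\bar x_t\|^2\ge\tfrac9{32}\eta^2>\tfrac14\eta^2.$$

For small $\beta$, the proposed bound thus fails at some $t\le t_2$.

Finally, before fixing $\beta$, choose a Euclidean disc $\mathcal X$ whose interior contains the origin, the support of $u$, and all possible $\bar x_t$ with $t\le t_2$. As $\beta\to0$ the metric converges smoothly to the flat one. So for small $\beta$, Assumption 2 holds, $\zeta\le2$ and $T>t_2$. ∎

### 4.2 MASAGA with Direct Transport

The simplest repair stores $\phi_j$ together with its gradient and uses $m_j=\Gamma_{\phi_j}^{x_t}\nabla f_j(\phi_j)$ in Algorithm 1. An iteration still needs one gradient, but it now needs $n$ transports.

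**Theorem 3.** *Let the curvature be at least $K_{\min}$ and let $D<\infty$. With direct transport and $\eta=\min\{\frac1{n\mu},\frac1{9L\sqrt{n\zeta}}\}$,*

$$\mathbb E\big[\mathrm d^2(x_t,x^*)\mathbf 1\{t\le T\}\big]\le\frac{18\zeta\Delta}\mu(1-\rho)^t,\qquad\rho=\min\Big\{\frac{\eta\mu}8,\frac1{10\zeta}\Big\}.$$

*Proof.* Smoothness gives (3) with $\sigma=L$. Lemma 1 gives (4) with $A=\zeta-1$ and $B=0$. Since $4A+10\le10\zeta$, the conditions (5) hold and Lemma 5 applies. ∎

Here $1/\rho=O(n+\zeta+\sqrt{n\zeta}\,\kappa)$, which is always $O(n+\zeta\kappa^2)$.

### 4.3 Removing the Curvature with a Matched Memory

We now drop all curvature assumptions. As in MASAGA, a query fixes a point $x$ and then receives $(i,\nabla f_i(x))$ for a fresh uniform index $i$. In this subsection $L=\max_iL_i$.

We cannot request the same index at two points, but a memory can detect indices that occur at both. Given two points and an integer $1\le b\le n/4$, let $a=\lceil\sqrt{nb}\rceil\ge2b$. Query the first point until $a$ distinct indices have been stored. Then query the second point until $b$ distinct stored indices have appeared. We call these $b$ indices a *match*.

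By symmetry, a match is a uniform subset of size $b$. A query succeeds with probability at least $\frac12$ in the first stage and at least $\frac a{2n}$ in the second. So a match costs $O(\sqrt{nb})$ queries in expectation.

Large matches are cheaper per index than small ones. We exploit this with a dyadic form of the recursive and nested estimators of [7,19], and we keep the iterates in $\mathcal X$ with a composite step as in [11]. Let $\ell=\lceil\log_2(n+1)\rceil$, and let $m\ge0$ be the largest integer with $2^m\le\min\{\kappa,\sqrt{n/\ell}\}$. All tangent spaces are identified by parallel transport along the path of the iterates.

> **Algorithm 2: One epoch with a matched memory**
>
> Query $x_0$ until every index has appeared, and set $v_0=\nabla f(x_0)$. For $t=0,\dots,2^m-1$:
> 1. If $t>0$, let $2^k$ be the largest power of two dividing $t$, and let $t'=t-2^k$. Find a match $I$ of size $\ell4^k$ for $x_t$ and $x_{t'}$. Set $v_t=v_{t'}+\frac1{|I|}\sum_{i\in I}\big(\nabla f_i(x_t)-\nabla f_i(x_{t'})\big)$.
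> 2. Let $s_t$ be a point of $\mathrm{Log}_{x_t}\mathcal X$ nearest to $-v_t/(5L)$, and set $x_{t+1}=\mathrm{Exp}_{x_t}s_t$.
>
> Start the next epoch from $x_{2^m}$.

**Theorem 4.** *On any complete manifold and for $\epsilon\le\frac12$, Algorithm 2 finds $x\in\mathcal X$ with $\mathbb E[f(x)-f(x^*)]\le\epsilon\Delta$. The expected number of queries is*

$$O\big((n\ell+\sqrt n\,\kappa\,\ell^{3/2})\log\tfrac1\epsilon\big).$$

*Proof.* Let $e_t=v_t-\nabla f(x_t)$. Then $e_0=0$ and $e_t=e_{t'}+\xi_t$, where $\xi_t$ has conditional mean zero. Smoothness along the path gives

$$\mathbb E\|\xi_t\|^2\le\frac{L^2}{\ell4^k}\,\mathbb E\Big(\sum_{r=t'}^{t-1}\|s_r\|\Big)^2\le\frac{L^2}{\ell2^k}\sum_{r=t'}^{t-1}\mathbb E\|s_r\|^2.$$

The $\xi_t$ are uncorrelated, and $\xi_t$ occurs in exactly the $2^k$ errors $e_t,\dots,e_{t+2^k-1}$. For fixed $k$ the intervals $[t',t)$ are disjoint, and there are $m\le\ell$ values of $k$. Summing over an epoch,

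$$\sum_t\mathbb E\|e_t\|^2\le L^2\sum_t\mathbb E\|s_t\|^2. \tag{10}$$

Put $\eta=\frac1{5L}$, $\rho=\frac{\eta\mu}2=\frac1{10\kappa}$, $u=\mathrm{Log}_{x_t}x^*$ and $h_t=f(x_t)-f(x^*)$. The vector $\rho u$ is feasible in step 2, so

$$\langle v_t,s_t\rangle+\tfrac1{2\eta}\|s_t\|^2\le\rho\langle v_t,u\rangle+\tfrac{\rho^2}{2\eta}\|u\|^2\le-\rho h_t+\tfrac\eta2\|e_t\|^2.$$

The second inequality uses (2) and $\rho\langle e_t,u\rangle\le\frac\eta2\|e_t\|^2+\frac{\rho^2}{2\eta}\|u\|^2$. Combining this with (1) and $-\langle e_t,s_t\rangle\le\eta\|e_t\|^2+\frac1{4\eta}\|s_t\|^2$ gives

$$h_{t+1}\le(1-\rho)h_t+\tfrac3{10L}\|e_t\|^2-\tfrac{3L}4\|s_t\|^2.$$

Unroll this over an epoch. All weights lie in $[0.9,1]$ because $2^m\le\kappa$, so (10) gives $\mathbb Eh_{2^m}\le(1-\rho)^{2^m}h_0$.

Thus $O(\kappa2^{-m}\log\frac1\epsilon)$ epochs suffice. The expected cost of each is

$$O\Big(n\ell+\sum_{k<m}2^{m-k}\sqrt{n\ell4^k}\Big)=O\big(n\ell+2^m\sqrt n\,\ell^{3/2}\big).$$

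The result follows from $2^m>\frac12\min\{\kappa,\sqrt{n/\ell}\}$. ∎

## 5 A Lower Bound

We now allow any randomized algorithm that chooses both $i$ and $x$ and receives $(f_i(x),\nabla f_i(x))$. We say that it *succeeds* if, on every instance, it returns $\hat x$ with $\mathrm d(\hat x,x^*)\le\frac12\mathrm d(x_0,x^*)$ with probability at least $\frac12$.

Success requires $\Omega(n)$ queries already on the real line. To see this, take $x_0=0$ and $f_i=x^2/2$, and add $\pm nx$ to one random component. The next theorem covers the remaining range of $\kappa$. It builds on the hyperbolic volume argument that [8,3] use for a single function. Spreading a weak signal over all components is related to the Euclidean construction of [12].

**Theorem 5.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge2$, $\kappa\ge3$ and $\kappa\ge C_0\sqrt n\log^3\kappa$. On the hyperbolic plane, under Assumptions 1–4 with $\mu=1$ and $L_i\le\kappa$, every successful algorithm makes at least $c_0\sqrt n\,\kappa/\log^6\kappa$ queries in the worst case.*

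*Proof.* Below, $c$ and $C$ denote absolute constants. Let $R$ exceed a large constant, and put $\ell=\log(nR)$. Let $\mathcal X$ be the closed ball of radius $10R$ around $x_0$.

Two points at distance $R$ from $x_0$ that subtend an angle $\vartheta$ satisfy $\sinh(\mathrm d/2)=\sinh R\,\sin(\vartheta/2)$. So this circle contains a set $Z$ of at least $e^{R/4}$ points with pairwise distances at least $3R/2$. For $z\in Z$ put $a_z=\mathrm d^2(\cdot,z)-R^2$. Fix a radial cutoff $0\le\chi\le1$ that equals 1 on $\mathcal X$, vanishes beyond radius $11R$, and has gradient and Hessian bounded by $C/R$.

*Step 1: a local expansion.* We construct finitely many smooth functions $\psi_\omega$, independent of $z$, with the following properties.

- Each has Hessian bounded by $C$, and every point lies in at most $C\log^2R$ supports.
- For each $z$ there are coefficients $b_\omega(z)\in R^{-2}\mathbb Z\cap[-CR,CR]$ such that $F_z=\sum_\omega b_\omega(z)\psi_\omega$ differs from $\chi a_z$ by at most 1, both in value and in Hessian.

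Work in the upper half-plane with coordinates $(x,y)$. Let $\varphi\ge0$ be smooth and supported in $[-1,1]$, with integer translates summing to 1. For $s\ge1/100$ and $j,k\in\mathbb Z$, the functions

$$\varphi\Big(\frac{\log y}s-j\Big)\,\varphi\Big(\frac x{se^{(j+1)s}}-k\Big)$$

form a partition of unity of multiplicity at most 9. Each is supported within distance $3s$ of its center $v=(kse^{(j+1)s},e^{(j+1)s})$. Differentiating in the frame $y\partial_x,y\partial_y$ bounds its gradient and Hessian by $C/s$.

Write $\chi^l_v$ for these functions at scale $s_l=2^l/100$, for $0\le l\le m$, where $R\le s_m<2R$. Telescoping gives

$$a_z=\sum_v\chi^0_v\big(a_z-a_z(v)\big)+\sum_{l<m}\sum_{v,v'}\chi^l_v\chi^{l+1}_{v'}\big(a_z(v)-a_z(v')\big)+\sum_v\chi^m_va_z(v).$$

Multiply by $\chi$, which leaves finitely many non-zero terms. Within distance $CR$ of $x_0$, the function $a_z$ is $CR$-Lipschitz and bounded by $CR^2$. The last two sums are therefore combinations of $s_l\chi\chi_v^l\chi_{v'}^{l+1}$ and $s_m\chi\chi_v^m$ with coefficients at most $CR$. These functions have Hessians bounded by $C$.

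For a term of the first sum, translate and dilate so that $v=(0,1)$. Write points as $(u_1,1+u_2)$, so that $|u_1|,|u_2|\le1/50$ on the support. We have

$$w(u):=\cosh\mathrm d(\cdot,z)=\frac{(u_1-z_1)^2+(1+u_2)^2+z_2^2}{2(1+u_2)z_2}.$$

For complex $|u_1|,|u_2|\le1/10$, this formula gives $|w(u)/w(0)-1|<\frac12$. The function $(\operatorname{arcosh}w)^2$ is holomorphic for $\operatorname{Re}w\ge\frac12$, with derivative at most $C\log(2+|w|)/|w|$. So $a_z-a_z(v)$ extends holomorphically to this polydisc and is bounded there by $CR$.

By Cauchy's estimates, its coefficients in the monomials $(10u)^\beta$ are at most $CR$. The functions $\chi\chi_v^0(10u)^\beta$ have $C^2$ norm at most $C2^{-|\beta|}$. Keeping those with $|\beta|\le C\log R$ causes an error of at most $\frac12$. Rounding all coefficients to $R^{-2}\mathbb Z$ adds at most $C\log^2R/R\le\frac12$. This completes the construction.

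The Hessian of $a_z$ is at least 2, so $F_z$ is 1-strongly convex on $\mathcal X$. Also $\chi a_z\ge0$ outside $\mathcal X$, and $F_z(z)\le1-R^2$. Hence the global minimizer $x^*$ of $F_z$ is within distance 2 of $z$. For large $R$, a successful output is within distance less than $3R/4$ of $z$, and so identifies $z$.

*Step 2: the components.* Draw $z$ uniformly from $Z$. For each $\omega$, independently draw a standard Gaussian vector $(\gamma_{i\omega})_i$ in the hyperplane $\sum_i\gamma_{i\omega}=0$. Set

$$f_i=\sum_\omega Y_{i\omega}\psi_\omega,\qquad Y_{i\omega}=b_\omega(z)+\sqrt nR\,\gamma_{i\omega}.$$

Their average is $F_z$. Call column $\omega$ *bad* if $\max_i|\gamma_{i\omega}|>\ell$. The *truncated* instance replaces the Gaussian vector of each bad column by zero. It has the same average, and its components are $C\sqrt nR\ell^3$-smooth.

*Step 3: information.* Suppose that the algorithm makes at most $q\le cnR/\ell^3$ queries, and first run it on the untruncated instance. We strengthen the oracle in two ways. A query $(i,x)$ reveals $Y_{i\omega}$ for every $\omega$ whose support contains $x$. Once $\lfloor n/2\rfloor$ entries of a column are known, the oracle also reveals $b_\omega(z)$.

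Suppose that $j<\lfloor n/2\rfloor$ entries of a column are known, with sum $\Sigma$. Given $z$ and the past, a new entry is Gaussian with mean $(nb_\omega(z)-\Sigma)/(n-j)$ and variance $nR^2(1-\frac1{n-j})\ge nR^2/2$. The part of the mean that depends on $z$ is at most $CR$. So the entry has conditional mutual information at most $C/n$ with $z$.

Revealing $b_\omega(z)$ gives information at most $\log(CR^3)\le C\ell$, and later entries of that column give none. At most $Cq\ell^2$ entries and $Cq\ell^2/n$ coefficients are revealed. By the chain rule, the total information is at most $Cq\ell^3/n$. Fano's inequality bounds the probability of identifying $z$ by

$$\frac{Cq\ell^3/n+\log2}{R/4}\le\frac14.$$

The runs on the two instances agree unless the untruncated run touches a bad column. When a column is first touched, its Gaussian vector is independent of the past. So this event has probability at most $Cq\ell^2ne^{-\ell^2/2}\le\frac18$. The algorithm therefore succeeds on the truncated instance with probability at most $\frac38$.

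Finally, take $R=c\kappa/(\sqrt n\log^3\kappa)$, which is large if $C_0$ is large. Then $\ell\le3\log\kappa$, the components are $\kappa$-smooth, and $nR/\ell^3\ge c\sqrt n\kappa/\log^6\kappa$. ∎

On these instances, Theorem 1 bounds the exit probability of MASAGA by $\frac13$, and MASAGA succeeds with $O(n+\sqrt n\kappa)$ queries. So its rate is optimal up to logarithms among curvature-free bounds on symmetric spaces. Theorem 4 is optimal in the same sense on general manifolds. Theorem 5 does not exclude faster rates that depend on $\zeta$.

## 6 Examples: Leading Eigenvector and Centroid

**Leading eigenvector.** On the unit sphere let $f_i(x)=-(z_i^\top x)^2$, so that $L_i=2\|z_i\|^2$. Let $\lambda_1>\lambda_2$ be the top two eigenvalues of $P=\frac1n\sum_iz_iz_i^\top$, and put $\gamma=\lambda_1-\lambda_2$. At distance $r$ from the leading eigenvector, the Hessian of $f$ in a unit direction $v$ is

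$$2(x^\top Px-v^\top Pv)\ge2\gamma-4\lambda_1\sin^2r.$$

On the cap $\sin^2r\le\gamma/(4\lambda_1)$ we may therefore take $\mu=\gamma$ and $\tau=1$. Corollary 2 gives the local rate $n+\sqrt n\,\mathrm{tr}(P)/\gamma$, in place of $n+\max_i\|z_i\|^4/\gamma^2$.

**Centroid of positive-definite matrices.** Use the affine-invariant metric, and let $\mathcal X$ be a ball containing the data $z_i$. Put $f_i=\frac12\mathrm d^2(\cdot,z_i)$, continued linearly in the distance beyond $D$. This continuation changes nothing on $\mathcal X$. Then $\mu=1$, $L=\zeta$ and $\tau=1$. Corollary 1 gives the rate $n+\sqrt n\,\zeta$, in place of $n+\zeta^3$.

## 7 Conclusion

We showed that on symmetric spaces MASAGA converges at the rate $n+\sqrt n\kappa$, however negative the curvature, and that this is the best curvature-free rate up to logarithms. The reason is that the smoothness constants already bound the curvature acting on the stochastic gradients. On general manifolds, holonomy can destroy the original guarantee. Direct transport restores it with a better rate, and a matched memory reaches the optimal rate up to logarithms from single random gradients. It remains open whether these logarithms can be removed, and whether Theorem 1 extends to other homogeneous spaces such as the Stiefel manifold.
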